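# Noisy Underdetermined Polytopic Matrix Factorization: The Sample Cost of Missing Measurements on the Cube Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Underdetermined polytopic matrix factorization (PMF) recovers $r$ latent components from $M<r$ measurements by confining the sources to a skeleton of $p$-dimensional face spans. Without noise, $\max\{4,2p\}$ generic measurements suffice for both the cube and the $\ell_1$ ball. We determine how far this guarantee extends to Gaussian noise of known level $\sigma$ when the source law is unknown. In fixed dimensions and as $\sigma\to\infty$, estimating the column directions of the mixing matrix takes on the order of $\sigma^{2d_*}$ samples, for an integer $d_*$. For the cube, almost every mixing matrix, and every admissible source law, we prove
$$d_*\asymp (M-p)\big(2^{(r-M)/(M-p)}-1\big),\qquad \max\{4,2p\}\le M<r.$$
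The constants are absolute for $p=1$; otherwise the upper constant depends on $p$ and $r/M$. For $p=1$, $3\le r-M\le r/9$, and generic source laws, $d_*=r-M+2$ exactly. For the $\ell_1$ ball, $d_*$ is bounded in terms of $p$ and $r/M$ alone. Finally, for fixed $M$ and Gaussian mixing, we construct cube source laws, depending on the mixing matrix, for which $5^r$ noiseless samples give exact recovery, while doubly exponentially many samples with exponentially small noise reveal asymptotically nothing.

## 1 Introduction

Structured matrix factorization separates unknown linear mixtures by using prior knowledge of where the latent vectors lie. In PMF, this knowledge is a polytope (Tatli & Erdogan, 2021). The prior is geometric, so the latent components may be statistically dependent.

Anonymous (2026), hereafter UPMF, extends PMF to fewer measurements than components. Sources are restricted to a *face-span skeleton*, and determinant maximization (Det-Max) recovers both factors from noiseless data. The measurement budget is small: for the vertex lines of a cube, four measurements identify any number of sources. UPMF leaves noise stability open.

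The obstacle to a noisy extension is that heavy noise hides all but the low-order moments of the observations. When the source law is unknown, a small change of the mixing matrix can be offset in these moments by reweighting the skeleton. This is possible until the order reaches the degree of a polynomial vanishing on the mixed skeleton.

We bound this degree for the cube and prove corresponding upper bounds on the moments needed for recovery. For vertex lines near $M=r$ and generic source laws, each further missing measurement costs a factor $\sigma^2$ in samples. At the UPMF budget with $p$ fixed, the exponent of $\sigma$ is itself exponential in $r$. The lower bounds apply to every estimator.

### 1.1 Related Work

The closest noisy model is that of Jaffe et al. (2018), who learn mixtures of dependent binary sources when $M\ge r$, starting from second and third moments. If the sources are known to be independent, fourth-order cumulants identify many underdetermined mixtures (De Lathauwer et al., 2007). We know of no earlier determination of the noise exponent for dependent sources on the cube skeleton.

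The link between moment order and sample size is established in orbit recovery (Abbe et al., 2018; Bandeira et al., 2023) and Gaussian mixtures (Wu & Yang, 2020). Our contribution is the computation of that order. Anderson et al. (2014) show that low-dimensional Gaussian mixtures with densely spread centers are hard to distinguish. Our small-noise construction uses this mechanism, with centers generated by one matrix and a law that meets the PMF assumptions.

The proofs also draw on vanishing polynomials of subspace arrangements (Vidal et al., 2005), products of linear forms from box-spline theory (de Boor & Höllig, 1982; Holtz & Ron, 2011), collisions of points (Évain, 1999), and the multiplicity Schwartz–Zippel lemma (Dvir et al., 2009).

### 1.2 Contributions

- **Noise exponent of the cube.** For generic mixing and $\max\{4,2p\}\le M<r$, we determine the exponent up to a factor depending only on $p$ and $r/M$. For vertex lines the factor is absolute.
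- **An exact exponent.** For vertex lines, $3\le r-M\le r/9$, and generic source laws, the sample complexity is $\sigma^{2(r-M+2)}$.
- **Failure under exponentially small noise.** For fixed $M$ and Gaussian mixing, suitable admissible laws hide the mixing matrix from doubly exponentially many samples.
- **Sparse models and gains.** The $\ell_1$ exponents are bounded for fixed $p$ and $r/M$. The common gain calibrated by Det-Max has no finite exponent in either geometry.

## 2 Background on Underdetermined PMF

Let $\mathcal P$ be the cube $\mathcal B_\infty^r=[-1,1]^r$, the ball $\mathcal B_1^r$, or its nonnegative part $\mathcal B_{1,+}^r$. Fix a face dimension $k_0$ and put $p=k_0+1$. Throughout,
$$\max\{4,2p\}\le M<r,\qquad \nu:=r-M,\qquad m:=M-p. \tag{1}$$

Let $L_1,\dots,L_J$ be the distinct $p$-dimensional spans of $k_0$-faces, and let $X=\bigcup_aL_a$. The skeleton is $X\cap\mathcal P$, with cells $C_a=L_a\cap\mathcal P$. For both $\ell_1$ models, $X$ is the set of $p$-sparse vectors. For the cube,
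$$X=X_p:=\{s\in\mathbb R^r:\text{at least } r-k_0 \text{ coordinates have equal absolute value}\}.$$

UPMF uses three conditions.

- The mixing matrix is *$q$-GP* if it is injective on every sum of at most $q$ spans. Here $q=4$ for cube vertex lines and $q=2$ otherwise.
- The samples are *populated* if each cell has $J(p-1)+1$ of them in linear general position.
- The samples are *sufficiently scattered* in the sense of Tatli & Erdogan (2021). For the cube, this means $\max_k\langle u,s_k\rangle\ge1$ for all unit vectors $u$, with equality only at $\pm e_i$.

Under these conditions, Det-Max recovers the noiseless factors up to a polytope symmetry (UPMF, Theorem 3.3). We use the following consequence of its structural step. The *atoms* of $H$ are the lines spanned by its columns $h_i$.

**Fact 2.1** (UPMF, Theorem 3.1 and Proposition H.1). *If $H$ is $q$-GP and $H'X=HX$, then $H$ and $H'$ have the same atoms.*

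To obtain this form, choose populated samples $S$ and a matrix $S'$ with columns in $X$ such that $H'S'=HS$. Scale both into $\mathcal B_\infty^r$ or $\mathcal B_1^r$ and apply the cited results.

## 3 Noisy PMF on Face-Span Skeletons

### 3.1 Data Model

We observe $N$ independent copies of
$$y=Hs+\sigma\xi,\qquad s\sim\mu,\qquad \xi\sim\mathcal N(0,I_M), \tag{2}$$
with $s$ and $\xi$ independent. The level $\sigma$ is known. The matrix $H$ and the law $\mu$ on the skeleton are unknown. A model $(H,\mu)$ is *admissible* if it satisfies the following assumptions.

**Assumption 3.1** (Mixing). *$H$ is $q$-GP and has full spark: any $M$ columns are independent.*

**Assumption 3.2** (Population and scattering). *On each cell, $\mu$ dominates a nonzero measure with a $p$-dimensional density. It also gives positive mass to every point of some finite sufficiently scattered set.*

Assumption 3.1 defines an open set of full measure. Under Assumption 3.2, the samples almost surely become populated and sufficiently scattered. Thus UPMF recovers every admissible model when $\sigma=0$. Assumption 3.2 also implies that a polynomial vanishing $\mu$-almost everywhere vanishes on $X$.

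### 3.2 Moment Order and Sample Complexity

**Definition 3.1** (Moment order). *For admissible $(H,\mu)$, let $d_*(H,\mu)$ be the least $d$ such that every admissible $(H',\mu')$ satisfying*
$$\mathbb E_{\mu'}(H's)^{\otimes j}=\mathbb E_\mu(Hs)^{\otimes j},\qquad j\le d, \tag{3}$$
*has the same atoms as $H$.*

**Proposition 3.1** (Statistical meaning). *Fix an admissible model with $d_*<\infty$, and let $\sigma\to\infty$.*

*(i) There is a fixed admissible model with different atoms whose $N$-sample law is at total variation distance $o(1)$ from the true one whenever $N=o(\sigma^{2d_*})$.*

*(ii) If $N/\sigma^{2d_*}\to\infty$, the method of moments over any compact class of admissible models containing the truth estimates the atoms consistently.*

Laws carry the weak topology. For example, one may take a compact set of admissible matrices and all laws $\mu\ge\eta\mu_0$, for a fixed admissible $\mu_0$ and $\eta>0$. In this sense, the sample complexity is $\sigma^{2d_*}$.

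### 3.3 The Noise Exponent of the Cube

**Theorem 3.2** (Cost of missing measurements). *Let $\mathcal P=\mathcal B_\infty^r$, assume (1), and put $\Gamma=m(2^{\nu/m}-1)$. Every admissible model satisfies $d_*\ge r-M+2p$. For almost every $H$ and every admissible $\mu$,*
$$\tfrac12\Gamma\ \le\ d_*(H,\mu)\ \le\ 100\,p\,(8r/M)^{2k_0}\,\Gamma. \tag{4}$$

When $\nu\le m$, $\Gamma$ lies between $\nu\ln2$ and $\nu$. Beyond this point it grows exponentially. For vertex lines with four measurements, (4) gives sample complexity $\sigma^{\Theta(2^{r/3})}$.

Near the determined case, the first lower bound is attained. A property holds for *generic* $\mu$ if it can fail only when $\mathbb E_\mu s^{\otimes(\nu+2)}$ lies in a Lebesgue-null subset of $\operatorname{span}\{s^{\otimes(\nu+2)}:s\in X\}$. The moments of admissible laws form an open subset of this space.

**Theorem 3.3** (Exact exponent). *Let $\mathcal P=\mathcal B_\infty^r$, $k_0=0$, and $3\le r-M\le r/9$. For every admissible $H$ and generic admissible $\mu$,*
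$$d_*(H,\mu)=r-M+2.$$

### 3.4 Exponentially Small Noise

The preceding lower bounds compare nearby matrices at large noise. When $M$ is fixed, all information about the matrix can be lost at very small noise.

**Theorem 3.4** (Doubly exponential lower bound). *Fix $k_0$ and $M\ge\max\{4,2p\}$. Let $\mathcal P=\mathcal B_\infty^r$, and let $H$ have independent $\mathcal N(0,1/r)$ entries. With probability tending to one as $r\to\infty$, there is an admissible law $\mu_H$ with both of the following properties.*

*(i) With probability $1-o(1)$, $5^r$ samples from $\mu_H$ are populated and sufficiently scattered. Hence noiseless Det-Max recovers both factors.*

*(ii) If*
$$\sigma\ge2^{-r/(20M^2)}\qquad\text{and}\qquad N\le\exp\big(2^{r/(8M^2)}\big),$$
*the law of $N$ noisy observations is within total variation distance $o(1)$ of a law that does not depend on $H$.*

Proofs are given in Appendices A–E.

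## 4 Canonical Models and Residual Ambiguities

The $\ell_1$ models share the cube's noiseless budget but behave differently under noise.

**Proposition 4.1** (Sparse models). *For $\mathcal B_1^r$ and $\mathcal B_{1,+}^r$, every admissible model has $d_*\le2(14r/M)^p$.*

Fix $p$ and a ratio $r/M>1$, and let $r$ grow. The sparse exponent stays bounded, whereas the generic cube exponent is $\Theta(r)$.

UPMF also uses Det-Max to calibrate the gains left open by the skeleton. Under noise, this step resembles estimating the endpoint of a distribution by deconvolution (Goldenshluger & Tsybakov, 2004), and no power of $\sigma$ suffices.

**Proposition 4.2** (Common gain). *For each of the three polytopes, every admissible $(H,\mu)$, and every integer $d$, there is an admissible $(cH,\mu')$ with $c>1$ whose $N$-sample law is at total variation distance $o(1)$ from the true one as $\sigma\to\infty$ with $N\le\sigma^{2d}$.*

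## 5 Conclusions and Limitations

The noiseless UPMF budget has no counterpart with a dimension-free noise exponent for the cube. The exponent is governed by polynomials vanishing on the mixed skeleton. For fixed $p$, it is linear in $r-M$ when the overcompleteness is bounded, and exponential in $r$ when $M$ is fixed.

**Limitations.** Theorems 3.2 and 3.3 concern exponents in fixed dimensions. The constants multiplying $\sigma^{2d_*}$ depend on the model, and coarse recovery may need fewer samples. The exact exponent is proved only in the range of Theorem 3.3. The law in Theorem 3.4 depends on $H$, and its constants are not optimized. Knowledge such as source independence can circumvent the lower bounds. The upper bounds do not give efficient algorithms.

## References

E. Abbe, J. M. Pereira, and A. Singer. Estimation in the group action channel. *ISIT*, 2018.

J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss. The more, the merrier: The blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

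Anonymous. Underdetermined polytopic matrix factorization: Identifiability via determinant maximization and face-span geometry. Submitted to ICLR 2027, 2026.

A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein. Estimation under group actions: Recovering orbits from invariants. *Applied and Computational Harmonic Analysis*, 66, 2023.

C. de Boor and K. Höllig. B-splines from parallelepipeds. *Journal d'Analyse Mathématique*, 42, 1982.

L. De Lathauwer, J. Castaing, and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing*, 55(6), 2007.

Z. Dvir, S. Kopparty, S. Saraf, and M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. arXiv:0901.2529, 2009.

L. Évain. La fonction de Hilbert de la réunion de $4^h$ gros points génériques de $\mathbb P^2$ de même multiplicité. *Journal of Algebraic Geometry*, 8, 1999.

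A. Goldenshluger and A. Tsybakov. Estimating the endpoint of a distribution in the presence of additive observation errors. *Statistics & Probability Letters*, 68, 2004.

O. Holtz and A. Ron. Zonotopal algebra. *Advances in Mathematics*, 227, 2011.

A. Jaffe, R. Weiss, S. Carmi, Y. Kluger, and B. Nadler. Learning binary latent variable models: A tensor eigenpair approach. *ICML*, 2018.

N. Karmarkar, R. M. Karp, G. S. Lueker, and A. M. Odlyzko. Probabilistic analysis of optimum partitioning. *Journal of Applied Probability*, 23, 1986.

H. N. Mhaskar, F. J. Narcowich, and J. D. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Mathematics of Computation*, 70, 2001.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

G. Tatli and A. T. Erdogan. Polytopic matrix factorization: Determinant maximization based criterion and identifiability. *IEEE Transactions on Signal Processing*, 69, 2021.

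R. Vidal, Y. Ma, and S. Sastry. Generalized principal component analysis (GPCA). *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 27(12), 2005.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4), 2020.

## A Moments and Vanishing Polynomials

**Proof overview.** This appendix reduces the statistical questions to polynomials vanishing on $HX$. Appendix B excludes such polynomials in low degree, and Appendix C constructs enough of them to determine $HX$. Appendices D and E prove Theorems 3.3 and 3.4.

The first lemma is standard; see Wu & Yang (2020).

**Lemma A.1** (Moment comparison). *Let $\alpha,\beta$ be laws on the Euclidean ball of radius $\rho$ with equal moments of all orders below $D$. Put $\tau=4\rho^2/\sigma^2$. Their convolutions with $\mathcal N(0,\sigma^2I)$ satisfy*
$$\chi^2\le4e^{3\tau/2}\tau^D/D!.$$
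*The $N$-sample total variation distance tends to zero if $N\chi^2\to0$.*

*Proof.* Translate so that $\beta$ has mean zero and rescale so that $\sigma=1$. Both laws are then supported on $\|x\|^2\le\tau$. Let $\varphi$ be the standard normal density and $f_\alpha,f_\beta$ the convolved densities. Jensen's inequality gives $f_\beta\ge e^{-\tau/2}\varphi$. Moreover,
$$\int\frac{(f_\alpha-f_\beta)^2}{\varphi}=\iint e^{\langle x,x'\rangle}\,d(\alpha-\beta)(x)\,d(\alpha-\beta)(x')=\sum_{j\ge D}\frac{\|\mathbb E_\alpha x^{\otimes j}-\mathbb E_\beta x^{\otimes j}\|^2}{j!}.$$
Each numerator is at most $4\tau^j$, which gives the bound. The $N$-sample divergence is $(1+\chi^2)^N-1$. □

*Proof of Proposition 3.1.* By minimality of $d_*$, some admissible model with different atoms matches all moments of order below $d_*$. Lemma A.1 gives (i).

For (ii), the Hermite polynomial $\sigma^{|\gamma|}\mathrm{He}_\gamma(y/\sigma)$ has mean $\mathbb E(Hs)^\gamma$ and variance $O(\sigma^{2|\gamma|})$. Thus all moments through order $d_*$ are estimated consistently. Select a model in the class whose moments are closest to these estimates. The moment map is continuous and the class is compact, so the selected model approaches the set of models satisfying (3). All of these have the true atoms. □

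Let $D(H)$ be the least degree of a nonzero polynomial vanishing on $HX$.

**Lemma A.2** (Reweighting). *Let $(H,\mu)$ be admissible. Suppose either that $d<D(H)$ and $H'$ is sufficiently close to $H$, or that $d$ is arbitrary and $H'=cH$ with $c$ sufficiently close to one. Then (3) holds for a law $\mu'$ with $\mu/2\le\mu'\le2\mu$. In particular, $d_*\ge D(H)$.*

*Proof.* Let $\psi$ be a vector of monomials whose restrictions to $HX$ form a basis for the restrictions of all polynomials of degree at most $d$. The matrix
$$G(H')=\mathbb E_\mu\,\psi(H's)\psi(H's)^\top$$
is invertible at $H$ by Assumption 3.2, and hence near $H$. Set
$$a=G(H')^{-1}\mathbb E_\mu[\psi(Hs)-\psi(H's)],\qquad d\mu'=(1+a^\top\psi(H's))\,d\mu.$$
Then $\int\psi(H's)\,d\mu'=\int\psi(Hs)\,d\mu$.

In the first case, $\psi$ lists all monomials of degree at most $d$. In the second, $H'X=HX$, so every such monomial equals the same combination of entries of $\psi$ on both supports. Either way (3) holds, including order zero.

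Since $a\to0$ as $H'\to H$, the density lies in $[1/2,2]$ and the new model is admissible. In the first case we may choose $H'$ with different atoms. □

Proposition 4.2 follows from the second case and Lemma A.1 with $D=d+1$.

A set is *cut out in degree $d$* if it is the common real zero set of polynomials of degree at most $d$. Intersections preserve this bound. Under finite unions, the bounds add, by taking products.

**Lemma A.3** (Recovery from equations). *If $(H,\mu)$ is admissible and $HX$ is cut out in degree $d$, then $d_*\le2d$.*

*Proof.* Let an admissible $(H',\mu')$ match moments through order $2d$. Every defining polynomial $P$ satisfies $\mathbb E_{\mu'}P(H's)^2=0$, so $H'X\subseteq HX$. By $q$-GP, both sets are unions of $J$ distinct $p$-dimensional subspaces. They are therefore equal, and Fact 2.1 applies. □

## B Proof of the Lower Bounds in Theorem 3.2

**Lemma B.1** (Finite differences). *Let $A\in\mathbb R^{n\times w}$ have full spark, with $w\ge n$. No nonzero polynomial of degree $d\le w-n+1$ vanishes on $A\{\pm1\}^w$.*

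*Proof.* Let $P$ have degree $d$. A nonzero form of positive degree has a nonzero derivative along some member of any spanning set. Apply this repeatedly to the leading form of $P$, each time choosing an unused column of $A$. At least $w-d+1\ge n$ columns are available at every step.

We obtain $d$ distinct columns along which the mixed derivative of $P$ is a nonzero constant. The alternating sum of $P(As)$ over the corresponding $d$ signs equals $2^d$ times that constant. □

**The bound for every admissible matrix.** Lemma B.1 gives $D(H)\ge\nu+2$ for $p=1$. For $p\ge2$, let $P\ne0$ vanish on $HX_p$, and put $f(s)=P(Hs)$. This nonzero polynomial vanishes on $\{\pm1\}^r$, so it is not multilinear. Hence $\partial_i^2f\ne0$ for some $i$.

Since $X_{p-1}+\mathbb Re_i\subseteq X_p$, the nonzero polynomial $\partial_{h_i}^2P$ vanishes on $HX_{p-1}$. Induction gives $D(H)\ge\nu+2p$.

**Lemma B.2** (Doubling). *Let $b$ be an integer with $0\le bm\le\nu$. For almost every $H$,*
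$$D(H)\ge2^b(\nu-bm+2).$$

*Proof.* Put $t=\nu-bm+2$.

**A grid of small clusters.** Let $A_1$ have columns $2^je_i\in\mathbb R^m$, for $0\le j<b$ and $i\in[m]$. Its signed sums form a grid $\Omega^m$ with $|\Omega|=2^b$. Let $A_2$ be a full-spark $m\times(m+\nu-bm)$ matrix, with set of signed sums $Z$. We claim that, for some $\epsilon>0$, no nonzero polynomial of degree below $2^bt$ vanishes on $\Omega^m+\epsilon Z$.

Otherwise, normalize such polynomials $P_\epsilon$ and take a subsequential limit $P\ne0$ as $\epsilon\to0$. By Lemma B.1, the monomials of degree below $t$ are independent on $Z$. For each $|\gamma|<t$, there are therefore weights $\lambda_z$ with $\sum_z\lambda_zz^{\gamma'}=\mathbf 1\{\gamma'=\gamma\}$ for all $|\gamma'|<t$. Taylor expansion at $x\in\Omega^m$ gives
$$0=\epsilon^{-|\gamma|}\sum_z\lambda_zP_\epsilon(x+\epsilon z)=\partial^\gamma P_\epsilon(x)/\gamma!+O(\epsilon).$$
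Thus $P$ has multiplicity at least $t$ at every grid point.

The multiplicities of a nonzero polynomial on $\Omega^m$ sum to at most $(\deg P)|\Omega|^{m-1}$ (Dvir et al., 2009, Lemma 8). Hence $\deg P\ge2^bt$, a contradiction.

**Passage to the skeleton.** With this $\epsilon$, put $A=[A_1\ \ \epsilon A_2]$ and define
$$H_0(s',s_0,s'')=(s',s_0,As'')\quad\text{on }\mathbb R^{k_0}\times\mathbb R\times\mathbb R^{m+\nu}.$$
The cone $H_0X$ contains $\mathbb R^{k_0}\times\{1\}\times(\Omega^m+\epsilon Z)$. If a nonzero polynomial of degree below $2^bt$ vanishes on this cone, so does a nonzero homogeneous component $P$. For some $y'$, the polynomial $P(y',1,\cdot)$ is nonzero, contradicting the claim.

**Genericity.** The monomials of degree below $2^bt$ thus have a nonsingular evaluation matrix at finitely many points $H_0s^{(j)}$ with $s^{(j)}\in X$. Replacing $H_0$ by $H$ makes its determinant a nonzero polynomial in $H$. □

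If $\nu\le m$, then $\Gamma\le\nu\le D(H)$. Otherwise take $b=\lfloor\nu/m\rfloor-1$ and $\theta=\nu/m-b\in[1,2)$. Since $\theta2^{-\theta}\ge1/2$,
$$D(H)\ge2^bm\theta\ge\tfrac12m2^{\nu/m}\ge\Gamma/2.$$
Lemma A.2 completes both lower bounds. □

## C Proof of the Upper Bounds

For $W\subseteq[r]$, let $X^W$ be the set of vectors whose coordinates in $W$ have equal absolute value. We use repeatedly that almost every $H$ is injective on any fixed subspace of dimension at most $M$.

**Lemma C.1** (One set of tied coordinates). *Let $|W|=w$ and $n=w-\nu-1\ge1$. Choose nonnegative integers $b_1,\dots,b_n$ with sum $w-1$. For almost every $H$, the set $HX^W$ is cut out in degree*
$$\delta=1+\sum_j(2^{b_j}-1).$$
*A balanced choice gives $\delta\le2.2\,n2^{\nu/n}$.*

*Proof.* Quotient $\mathbb R^M$ by the columns outside $W$, obtaining $\mathbb R^{n+1}$. The set $HX^W$ is the preimage of the $2^{w-1}$ lines spanned by the signed sums $v_s$ of the remaining columns, with one sign fixed.

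We claim that the tensors $v_s^{\otimes(\delta-1)}$ are generically independent. It suffices to exhibit one choice of the quotient columns. Using powers of two as in Lemma B.2, arrange that the $v_s$ form a grid $\{1\}\times\prod_j\Omega_j$ with $|\Omega_j|=2^{b_j}$. Its Lagrange polynomials have degree $\delta-1$, and homogenizing them proves independence.

Let $y$ lie on none of these lines, and suppose $y^{\otimes\delta}=\sum_sc_sv_s^{\otimes\delta}$. Contract with a linear form that vanishes at $y$ and at no $v_s$. Independence forces all $c_s=0$, which is impossible. Hence some form of degree $\delta$ vanishes on all the lines but not at $y$.

Finally, write $(w-1)/n=1+\nu/n=a+\theta$, with $a$ an integer and $0\le\theta<1$. For balanced $b_j$,
$$\delta\le\sum_j2^{b_j}=n2^a(1+\theta)\le1.1\,n2^{a+\theta}.\qquad\square$$

### C.1 Large sets of tied coordinates

We prove that, for almost every $H$,
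$$d_*\le7(8r/M)^{2k_0}\,m2^{\nu/m}. \tag{5}$$
For $k_0=0$, apply Lemmas C.1 and A.3 with $W=[r]$.

For $k_0\ge1$, set $z=\lceil m^2/(4k_0r)\rceil$ and $g=\lceil r/z\rceil$. Let $\Pi$ be a partition of $[r]$ into $g$ nonempty groups of size at most $z$. Define $Y_\Pi=\bigcup_WHX^W$, where $W$ runs over complements of unions of $k_0$ groups. Clearly $HX\subseteq Y_\Pi$.

For these $W$, the parameter $n$ of Lemma C.1 satisfies
$$m\ge n\ge m-k_0(z-1)\ge m-m^2/(4r)\ge m/2.$$
Thus $\nu/n\le\nu/m+1/2$, and each $HX^W$ is cut out in degree $3.2\,m2^{\nu/m}$. Since $g\le5k_0r^2/m^2$ and $m\ge M/2$, the number of sets $W$ is
$$\binom g{k_0}\le(eg/k_0)^{k_0}\le(8r/M)^{2k_0}.$$
By Lemma A.3, it remains to show that $\bigcap_\Pi Y_\Pi=HX$.

This is immediate if $z=1$. If $z\ge2$, then $k_0z\le2k_0(z-1)<m/2$. All the $X^W$ lie in $X_{p'}$, where $p'=k_0z+1$ and $2p'\le M$. Almost every $H$ is injective on $X_{p'}$.

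A point of the intersection therefore has a unique preimage $s\in X_{p'}$, which lies in one of the $X^W$ for every $\Pi$. Since $|W|>r/2$, the common absolute value $t$ is the same for all these $W$. If $k_0+1$ coordinates had absolute value different from $t$, we could place them in distinct groups, because $g>k_0$. No $W$ for that partition would avoid them all. Hence $s\in X$, proving (5).

### C.2 Small sets of tied coordinates

Suppose $r\ge4p(\nu+1)$. We prove that, for almost every $H$,
$$d_*\le2p(3\nu+2). \tag{6}$$
Put $w=2\nu+2$. Lemma C.1 with $(b_j)=(2,\dots,2,1)$ cuts out $HX^W$ in degree $3\nu+2$ for every $w$-set $W$.

Call $W$ *good* for $y$ if $y\in HX^W$, and *bad* otherwise. It suffices to show that $y\in HX$ exactly when every family of $p$ disjoint $w$-sets contains a good one. Necessity holds because $p-1$ free coordinates cannot meet all $p$ sets.

For sufficiency, first note that almost every $H$ is injective on $X^V$ for every $(w-1)$-set $V$. Indeed, a sum of two of its constituent subspaces has dimension at most $r-w+3\le M$.

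Remove a maximal disjoint family of bad sets. It has at most $p-1$ members, so the remainder $Z$ has at least $(p+1)w$ elements. Every $w$-subset $W\subseteq Z$ is good and supplies a preimage $s^W\in X^W$ of $y$. These preimages agree when two sets share $w-1$ elements. They therefore all equal one vector $s$, with constant absolute value $t$ on $Z$.

If $|s_i|\ne t$, injectivity shows that $V\cup\{i\}$ is bad for every $(w-1)$-subset $V\subseteq Z$. Any $p$ such indices would produce $p$ disjoint bad sets. Hence $s\in X$, and Lemma A.3 gives (6).

### C.3 Completion of the proofs

*Proof of the upper bound in Theorem 3.2.* We have $\Gamma\ge\nu\ln2$. If $r\ge4p(\nu+1)$, then (6) gives $d_*\le10p\nu\le15p\Gamma$. Otherwise $m<r<8p\nu\le12p\Gamma$. Then $m2^{\nu/m}=\Gamma+m\le13p\Gamma$, and (5) gives (4). □

*Proof of Proposition 4.1.* Use partitions into $g=\lceil r/z\rceil$ nonempty groups of size at most $z=\lfloor M/(2p)\rfloor$. Then $p<g\le5pr/M$. Let $Y_\Pi$ be the union of the column spans of $p$ groups. It contains $HX$ and is cut out in degree $\binom gp\le(14r/M)^p$.

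By full spark, a point of $\bigcap_\Pi Y_\Pi$ has a unique $pz$-sparse preimage. Its support meets at most $p$ groups of every partition, so it has size at most $p$. Thus the intersection is $HX$, and Lemma A.3 applies. □

## D Proof of the Exact Exponent

Let $k_0=0$ and $d=\nu+2$. Theorem 3.2 gives $d_*\ge d$. We show that the moment of order $d$ generically determines the atoms.

### D.1 Preliminary Work

Write $x^B=\prod_{i\in B}x_i$. For $\varepsilon\in\{\pm1\}^r$, expand
$$\langle x,\varepsilon\rangle^d=\sum_{B\in\mathcal I}\phi_B(x)\varepsilon^B,\qquad \mathcal I=\{B\subseteq[r]:|B|\le d,\ |B|\equiv d \bmod 2\}.$$
Here $\phi_B$ is $x^B$ times a form in $x_1^2,\dots,x_r^2$ in which every monomial has a positive coefficient. Consequently, for real $x\ne0$,
$$\phi_B(x)\ne0\iff B\subseteq\operatorname{supp}x. \tag{7}$$
Also $\phi_B=d!\,x^B$ when $|B|=d$.

Write a source as $s=t\varepsilon$ with $t\ge0$, and put $c_B=\mathbb E[t^d\varepsilon^B]$. The vector $c\in\mathbb R^{\mathcal I}$ gives linear coordinates for $\mathbb Es^{\otimes d}$. The functions $1$ and $t^d\varepsilon^B=s^Bs_1^{d-|B|}$ are linearly independent on $X$. Reweighting as in Lemma A.2 therefore shows that admissible laws give an open set of vectors $c$.

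The observed moment, viewed as a form in $u\in\mathbb R^M$, is
$$\mathbb E\langle u,Hs\rangle^d=\sum_Bc_B\phi_B(H^\top u)\ \in\ \Lambda(H):=\operatorname{span}\{\phi_B(H^\top u):B\in\mathcal I\}. \tag{8}$$
For every $H$,
$$\dim\Lambda(H)\le\binom rd+E,\qquad E:=\binom r\nu+\binom r{\nu-2}+\cdots. \tag{9}$$

We need two elementary facts.

**Lemma D.1** (Squarefree products). *Let $\ell_1,\dots,\ell_w$ be linear forms on $\mathbb R^M$, with $w\ge M$ and any $M$ of them independent. If $w-M+1\le j\le w$, the products $\ell^B$ with $|B|=j$ are independent.*

*Proof.* The at most $M-1$ forms outside $B$ span none of the forms in $B$. Hence there is a point $u_B$ at which exactly the forms in $B$ are nonzero. Among the products, only $\ell^B$ is nonzero there. □

**Lemma D.2** (Counting bases). *Suppose $r\ge n+1$ nonzero vectors lie in a space of dimension $n\ge1$, and any $n+1$ of them span it. They contain at least $2\binom{r-2}{n-1}$ bases.*

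*Proof.* The case $n=1$ is clear. If $r=n+1$, the unique relation involves at least two vectors, and deleting either gives a basis. If two vectors are parallel, either one together with any $n-1$ of the other $r-2$ vectors is a basis.

Otherwise, both deleting one vector and quotienting by it preserve the hypotheses. Induction gives at least $2\binom{r-3}{n-1}+2\binom{r-3}{n-2}=2\binom{r-2}{n-1}$ bases. □

### D.2 Separation of Moment Spaces

**Lemma D.3.** *If $H$ and $H'$ have full spark and different atoms, then*
$$\dim\big(\Lambda(H)+\Lambda(H')\big)\ge\binom rd+\frac{2(M-1)}r\binom{r-2}\nu.$$

*Proof.* Let $\ell_i,\ell_i'$ be the linear forms given by the columns. Relabel so that $h_1'$ is parallel to no column of $H$.

For each $(\nu+1)$-set $T$, choose $u_T$ with $\operatorname{supp}(H^\top u_T)=T$. Let $\operatorname{ev}$ evaluate a form at all these points. It annihilates the products $\ell^B\in\Lambda(H)$ with $|B|=d$, which are independent by Lemma D.1. Thus
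$$\dim\big(\Lambda(H)+\Lambda(H')\big)\ge\binom rd+\dim\operatorname{ev}\big(\Lambda(H)+\Lambda(H')\big). \tag{10}$$

**Contribution of $H'$.** Let $\mathcal S$ be the space of forms of degree $\nu+1$ on $\mathbb R^M$. Its dimension is $\binom r{\nu+1}$, so the $\ell^T$ form a basis. By Lemma D.1, the squarefree products of $\ell_2',\dots,\ell_r'$ of this degree span a subspace of codimension $\binom{r-1}\nu$. Multiplication by $\ell_1'$ sends that subspace into $\Lambda(H')$. Therefore
$$\dim\operatorname{ev}\big(\Lambda(H)+\Lambda(H')\big)\ge\dim\operatorname{ev}\big(\Lambda(H)+\ell_1'\mathcal S\big)-\binom{r-1}\nu. \tag{11}$$

The space $\operatorname{ev}(\ell_1'\mathcal S)$ consists of all functions supported on the sets $T$ with $\ell_1'(u_T)\ne0$. Let $\beta$ be the number of these sets. They are exactly the $T$ for which $\{h_i:i\notin T\}$ is a basis modulo $h_1'$. Lemma D.2 with $n=M-1$ gives $\beta\ge2\binom{r-2}\nu$.

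**Contribution of $H$.** Consider the remaining $\binom r{\nu+1}-\beta$ sets. By averaging, some index $j$ belongs to at least
$$\binom{r-1}\nu-\frac{\nu+1}r\beta$$
of them. For two such sets $T,T'$, (7) shows that $\phi_{T\setminus\{j\}}(H^\top u_{T'})\ne0$ exactly when $T=T'$. These elements of $\Lambda(H)$ thus have independent evaluations on coordinates where $\ell_1'\mathcal S$ vanishes. Hence
$$\dim\operatorname{ev}\big(\Lambda(H)+\ell_1'\mathcal S\big)\ge\binom{r-1}\nu+\frac{M-1}r\beta.$$
Combining this with (10) and (11) proves the lemma. □

### D.3 Proof of Theorem 3.3

By Lemma D.3 and (9), $\Lambda(H)\cap\Lambda(H')$ has codimension at least
$$\kappa:=\frac{2(M-1)}r\binom{r-2}\nu-E$$
in $\Lambda(H)$. We check that $\kappa>Mr$. Since $3\le\nu\le r/9$, we have $r\ge27$ and
$$\frac{2(M-1)}r\binom{r-2}\nu=\frac{2M(M-1)^2}{r^2(r-1)}\binom r\nu\ge2\cdot\frac89\Big(\frac{23}{27}\Big)^2\binom r\nu>1.28\binom r\nu.$$
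Successive terms of $E$ have ratio at most $(\nu/M)^2\le1/64$, so $E<1.02\binom r\nu$. Finally,
$$Mr\le r(r-3)<\frac6r\binom r3<0.23\binom r\nu.$$

Fix $H$. Consider all pairs $(H',c)$ such that $H'$ has full spark and different atoms, and the form (8) belongs to $\Lambda(H')$. This set is semialgebraic. Its fiber over each $H'$ is a linear space of dimension at most $|\mathcal I|-\kappa$. Its total dimension is therefore at most $Mr+|\mathcal I|-\kappa<|\mathcal I|$.

Its projection to the $c$-coordinates is a null set. Outside this set, no admissible model with different atoms has the same moment of order $d$. Thus $d_*\le d$. □

## E Proof of the Doubly Exponential Lower Bound

Constants may depend on $M$ and $k_0$. Put
$$R=30\sqrt M,\qquad K=[-R,R]^M,\qquad \epsilon=2^{-r/(3M)},\qquad V=\{s\in\{\pm1\}^r:Hs\in K\}.$$
The matrix $H$ satisfies Assumption 3.1 almost surely.

**Step 1: $HV$ is dense in $K$.** We use the second-moment method for signed sums (Karmarkar et al., 1986). Split the columns of $H$ into two nearly equal halves, and let $G$ be one half, with $n$ columns. For $x\in2K$, let $Z_x$ count the sign vectors with $\|Gs-x\|_\infty\le\epsilon$. Then $\mathbb EZ_x=\Omega(2^n\epsilon^M)\to\infty$.

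The Gaussian vectors $Gs,Gs'$ have correlation $\rho=\langle s,s'\rangle/n$. On $3K\times3K$, the ratio of their joint density to the product of their densities is $1+O(|\rho|)$ for $|\rho|\le1/2$. For $1/2<|\rho|<1$ it is $O(n^{M/2})$, because $1-\rho^2\ge1/n$.

For a uniformly chosen pair, $\mathbb E|\rho|\le n^{-1/2}$ and $\Pr(|\rho|>1/2)\le2e^{-n/8}$. Pairs with $s'=\pm s$ contribute at most $2\mathbb EZ_x$ to $\mathbb EZ_x^2$. Hence $\mathbb EZ_x^2=(1+o(1))(\mathbb EZ_x)^2$, and $\Pr(Z_x=0)=o(1)$ uniformly in $x$.

By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the set $\{x\in2K:Z_x=0\}$ has volume below $\operatorname{vol}(K)/2$ for both halves. For every $y\in K$, there is then an $x\in K$ such that the first half approximates $x$ and the second approximates $y-x$. Thus $y$ is within $2\epsilon$ of a mixed vertex. Moving $y$ inward by $2\epsilon$ first shows that every point of $K$ is within $4\epsilon$ of $HV$ in the maximum norm.

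**Step 2: $V$ is sufficiently scattered.** With probability $1-o(1)$, $\|H\|_F^2\le2M$. For uniform signs, $\mathbb E_s\|Hs\|_2^2=\|H\|_F^2$. Thus $V$ omits at most a fraction $2M/R^2=1/450$ of the vertices.

Let $u$ be a unit vector other than $\pm e_i$. The function $f(s)=\langle u,s\rangle^2-1$ on $\{\pm1\}^r$ is nonzero, has mean zero, and has degree two. Bonami's lemma gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$ (O'Donnell, 2014, Chapter 9). Hölder's inequality then gives $(\mathbb E|f|)^2\ge\mathbb Ef^2/81$. By Cauchy–Schwarz,
$$\Pr(f>0)\ge\frac{(\mathbb E|f|)^2}{4\mathbb Ef^2}\ge\frac1{324}>\frac1{450}.$$
Since $V=-V$, some $s\in V$ has $\langle u,s\rangle>1$. For $u=\pm e_i$ the maximum is one. This is sufficient scattering.

Define $\mu_0$ as follows. With probability $1/2$, draw uniformly from $V$. Otherwise choose a cell $C_a$ uniformly and draw uniformly from $\{s\in C_a:Hs\in K\}$, which is a neighborhood of zero in $L_a$. This law is admissible, and $Hs\in K$ almost surely.

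**Step 3: matching a fixed law.** We use a positive-quadrature argument in the style of Mhaskar et al. (2001). Let $U$ be the uniform law on $K$, and set
$$d=\lfloor2^{r/(8M^2)}\rfloor,\qquad \eta=\tfrac14(4Md^2)^{-M}.$$
Let $P$ have degree at most $d$, be nonnegative on $HV$, and satisfy $\max_K|P|=1$. The Markov brothers' inequality gives $|\partial_iP|\le d^2/R$ on $K$. Since $M\ge4$, we have $\epsilon d^{2M+2}\to0$. Step 1 therefore gives, for large $r$,
$$P\ge-4\epsilon Md^2/R\ge-\eta\quad\text{on }K.$$

In particular, $P$ attains the value one. It is at least $1/2$ on a subcube of side $R/(2Md^2)$, whose $U$-measure is $4\eta$. Thus $\mathbb E_UP\ge2\eta-\eta\ge\eta\,\mathbb E_{\mu_0}P(Hs)$.

The functional $P\mapsto\mathbb E_UP-\eta\,\mathbb E_{\mu_0}P(Hs)$ is consequently nonnegative on all polynomials of degree at most $d$ that are nonnegative on $HV$. By Farkas' lemma, it equals $\int P(Hs)\,d\mu_1$ for a nonnegative measure $\mu_1$ on $V$. Set $\mu_H=\eta\mu_0+\mu_1$. This is an admissible probability law, under which $Hs$ lies in $K$ and matches $U$ through order $d$.

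**Step 4: sample sizes.** For (ii), apply Lemma A.1 with $D=d+1$. Here $\tau=O(2^{r/(10M^2)})=o(d)$, so for large $r$,
$$\chi^2\le4e^{3\tau/2}(e\tau/D)^D\le e^{-2d}.$$
Since $N\le e^{d+1}$, we have $N\chi^2\to0$. The comparison law $U*\mathcal N(0,\sigma^2I)$ does not depend on $H$.

For (i), note that $J\le r^{k_0}2^r$ and $\eta^{-1}=O(2^{r/16})$. For large $r$, each point of $V$ and the continuous component on each cell therefore have mass at least $2.1^{-r}$. Split the $5^r$ samples into $Jp$ batches of size at least $2.4^r$. By a union bound, with probability $1-o(1)$ every batch meets all these components.

The sample then contains $V$ and at least $Jp$ continuous draws from each cell. Those draws are almost surely in linear general position. Hence the sample is populated and sufficiently scattered. □
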